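# Optimal Rate in Every Norm for Typical Low Rank Matrices under Rank-Two Isometry

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the matrix LASSO with fixed measurements $X_1,\ldots,X_n\in\mathbb R^{m\times m}$. Xia [21] bounded its Schatten-$q$ and Ky-Fan-$k$ errors for all targets of rank $r$, assuming that the rank-two isometry constant satisfies $\delta_2\lesssim1/r$. We ask how small $\delta_2$ must be when the singular vectors are uniformly distributed and the singular values are arbitrary. We prove that $\delta_2\lesssim1/\log m$ suffices, together with a bound on the Gram operator which, for a tight frame, reads $n\gtrsim mr\log^2m$. No isometry property of order $r$ is needed. Moreover, the estimator is then rate optimal in every norm, unitarily invariant or not: its error has the size of $\sigma_\xi\sqrt{m/n}$ times a normalized random matrix of rank $r$, and no estimator does better. The same conclusions hold under conditions that can be checked in polynomial time, and for noisy matrix completion on vertex-transitive expanders.

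## I. Introduction and an overview of main results

The estimation of a low rank matrix $A_0\in\mathbb R^{m\times m}$ is commonly posed through the trace regression model
$$Y_j=\langle A_0,X_j\rangle+\xi_j,\qquad j=1,\ldots,n.\tag{I.1}$$
Here $m\ge2$, the $X_j$ are deterministic, and the $\xi_j$ are independent $\mathcal N(0,\sigma_\xi^2)$ with $\sigma_\xi>0$. We write $\|\cdot\|_q$ for the Schatten-$q$ norm and $\|\cdot\|_{F_k}$ for the sum of the $k$ largest singular values. For a linear map between Euclidean spaces, $\|\cdot\|$ is the operator norm and $\star$ denotes the adjoint. The letters $c,c',C$ denote positive absolute constants. Put
$$\Sigma A:=\frac1n\sum_{j=1}^n\langle A,X_j\rangle X_j,\qquad\mathcal E:=\Sigma-I.$$
The isometry constant $\delta_k$ is the least number such that $|\langle A,\mathcal EA\rangle|\le\delta_k\|A\|_2^2$ whenever $\operatorname{rank}(A)\le k$. The matrix LASSO is
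$$\hat A_\lambda\in\arg\min_A\ \sum_{j=1}^n(\langle A,X_j\rangle-Y_j)^2+\lambda\|A\|_1.\tag{I.2}$$

Adapting the coherence argument of Lounici [13], Xia [21] proved that $\|\hat A_\lambda-A_0\|_q\lesssim r^{1/q}\lambda/n$ for all $q$ if $\delta_2\lesssim1/r$ and $\lambda$ dominates the noise. For a guarantee covering every target of rank $r\geq2$, the order $1/r$ is necessary: the sharp threshold is $1/(2r-1)$, see the account in McRae and Zhang [16]. This condition forces $n\gtrsim m^2\wedge mr^2$ for any design (Section IV).

The experiments in [21] nevertheless show the optimal rate at $n=5mr$. They draw $A_0$ as a product of two Gaussian matrices, which suggests a question. *If the design is fixed and the singular vectors of the target are typical, how small must $\delta_2$ be, and in which norms is the LASSO then optimal?*

We use the random orthogonal model of Candès and Recht [10]:
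$$A_0=U\Theta V^T.\tag{I.3}$$
The matrices $U,V\in\mathbb R^{m\times r}$ are uniformly distributed orthonormal frames, independent of each other and of the noise. The nonnegative diagonal matrix $\Theta$ is arbitrary, with no restriction on signal strength or condition number. Let $\mathbb P_\Theta$ denote the resulting law.

**Theorem I.1.** *There are $c,C>0$ with the following property. Suppose that*
$$\delta_2\le\frac c{\log m},\qquad\|\Sigma\|\le\frac{cm}{r\log^2m},\tag{I.4}$$
*and let $\lambda\ge C\sigma_\xi\sqrt{mn}$. For every $\Theta$, with probability at least $1-m^{-9}$, the solution $\hat A_\lambda$ is unique, has rank at most $r$, and satisfies*
$$\|\hat A_\lambda-A_0\|_q\le\frac{2\lambda}nr^{1/q},\qquad\|\hat A_\lambda-A_0\|_{F_k}\le\frac{2\lambda}n(k\wedge r)$$
*for all $1\le q\le\infty$ and $1\le k\le m$.*

Unitary invariance of the loss turns out to be unnecessary. Let $G_1,G_2\in\mathbb R^{m\times r}$ have independent $\mathcal N(0,1/m)$ entries. For a deterministic seminorm $\mathsf N$ on $\mathbb R^{m\times m}$, define
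$$w_t(\mathsf N):=\|\mathsf N(G_1G_2^T)\|_{L_t}.$$
Two applications of the Gaussian Kahane inequality give $w_t\le Ct\,w_1$.

**Theorem I.2.** *Under the assumptions of Theorem I.1, for every $\Theta$, every seminorm $\mathsf N$ and every $t\ge4$,*
$$\mathbb P_\Theta\Big(\mathsf N(\hat A_\lambda-A_0)>C\frac\lambda n\,w_t(\mathsf N)\Big)\le e^{-t}+m^{-9}.$$

For $\lambda\asymp\sigma_\xi\sqrt{mn}$ this is optimal, whatever the seminorm.

**Theorem I.3.** *Under (I.4), for every seminorm $\mathsf N$,*
$$\inf_{\hat A}\sup_\Theta\ \mathbb P_\Theta\Big(\mathsf N(\hat A-A_0)\ge\frac{\sigma_\xi}{10}\sqrt{\frac mn}\,w_1(\mathsf N)\Big)\ge c'.$$

For instance, taking $t=\log m$ and using Bernstein's inequality, every entry of $\hat A_\lambda-A_0$ is at most $C\sigma_\xi\sqrt{(r+\log m)\log m/(mn)}$ in absolute value, with probability at least $1-2/m$.

If $\|\Sigma\|\asymp m^2/n$, as for a tight frame, the second part of (I.4) reads $n\gtrsim mr\log^2m$. This is within $\log^2m$ of the number of parameters. All three theorems also hold with (I.4) replaced by any of the following settings.

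**EXAMPLE 1. Verifiable designs.** Define
$$\Psi_1B:=\frac1{nm}\sum_jX_jBX_j^T-\frac{\operatorname{tr}B}mI,\qquad\Psi_2:=\Psi_1^\star,\qquad\Psi_3B:=\frac1{nm}\sum_jX_jBX_j-\frac{B^T}m.$$
Assume that
$$\|\Psi_1\|\le\frac c{\sqrt m},\qquad\|\Psi_3\|\le\frac c{\log m},\qquad\|\Sigma\|\le\frac{cm}{(r+\log m)\log^2m}.$$
These are the largest singular values of three explicit $m^2\times m^2$ matrices.

**EXAMPLE 2. Deterministic matrix completion.** Take a vertex-transitive $d$-regular graph on $m$ vertices, and use the measurement $m\,e_ie_k^T$ for each ordered adjacent pair, so that $n=md$. Assume that $d\ge Cr\log^2m$ and that the second singular value of the adjacency matrix is at most $cd/\log m$. Non-bipartite Ramanujan Cayley graphs of such degree qualify.

**EXAMPLE 3. Sub-Gaussian design.** Assume that $\delta_{4r}\le c$ and $r\le cm$. Isotropic sub-Gaussian measurements have $\delta_{4r}\le c$ with high probability once $n\gtrsim mr$ [9]. This covers, up to constants, the Gaussian and Rademacher experiments of [21].

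For sparse vectors, Tropp [19] and Candès and Plan [8] showed that coherence of order one over the logarithm of the dimension, together with a bound on the Gram matrix, suffices for random supports and signs. Condition (I.4) is modelled on theirs. Their proofs invert the Gram matrix on the true support. This has no direct analogue here, because the singular subspaces of $\hat A_\lambda$ move with the data.

For matrices, the Frobenius and rank bounds of [9, 15, 16] assume isometry properties that identify every matrix of rank $r$. Condition (I.4) does not identify them all (Section IV). Another line of work relies on randomness of the design. It includes the spectral and entrywise bounds of Chen et al. [11], which need $n\gtrsim mr^2$ and depend on the condition number. It also includes the rank-linear guarantees of Stöger and Zhu [18] for gradient descent and of Yan et al. [22] for exact completion. For deterministic expanders, the guarantees of Bhojanapalli and Jain [6] and Burnwal and Vidyasagar [7] are uniform over a class of incoherent targets, but need $d\gtrsim r^2$. The simulations in [7] suggest that $d\asymp r$ suffices for random targets. Lower bounds for unitarily invariant norms are due to Ma and Wu [14] and Xia [21].

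Our proof follows the proximal gradient iterates, which McRae [15] also studies under restricted isometry. We regard them as smooth functions of the singular vectors and the noise, and compare them with Gaussian matrices by the rotation argument of Maurey and Pisier [17]. The difficulty is that their derivatives are bounded only where the previous iterates behave well. We handle this by carrying the induction on a whole random torus of data sets. We do not treat the Dantzig selector or non-Gaussian noise, and we do not know whether the logarithms in (I.4) are needed.

Section II collects the tools. Section III proves the upper bounds under a general assumption, which Section IV verifies for (I.4) and the examples. Section V proves the lower bound.

## II. Definitions and Preliminaries

Throughout, $p:=\log m$. Each of our hypotheses forces $m$ to be large when its constant is small. We use this freely, and in particular $p\ge4$.

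*Gaussian matrices.* Call a Gaussian array normalized if its entries are independent $\mathcal N(0,1/m)$. If $\mathcal Z$ is linear, $|\cdot|$ is a seminorm, and $g,\Gamma$ are normalized, then
$$\big\|\,|\mathcal Zg|\,\big\|_{L_t}\le\|\mathcal Z\|\,\big\|\,|\Gamma|\,\big\|_{L_t}.\tag{II.1}$$
Indeed, $\|\mathcal Z\|\Gamma$ is distributed as $\mathcal Zg$ plus an independent centered term.

We use two standard facts [20]. First, for $k\le m$ the singular values of a normalized $m\times k$ matrix lie within $\sqrt{k/m}+u$ of $1$, with probability at least $1-2e^{-mu^2/2}$. Second, by a net argument, a centered Gaussian $m\times m$ matrix $Z$ with $\operatorname{Var}(x^TZy)\le v^2/m$ for all unit $x,y$ satisfies
$$\big\|\,\|Z\|_\infty\big\|_{L_p}\le Cv.\tag{II.2}$$

*Noncommutative Khintchine inequality.* For standard Gaussians $\zeta_\alpha$ and matrices $B_\alpha$ with dimensions at most $m^6$,
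$$\Big\|\,\big\|\textstyle\sum\zeta_\alpha B_\alpha\big\|_\infty\Big\|_{L_p}\le C\sqrt{\log m}\,\max\Big(\big\|\sum B_\alpha B_\alpha^T\big\|_\infty,\big\|\sum B_\alpha^TB_\alpha\big\|_\infty\Big)^{1/2}.$$
Applying this twice, as in [12, 3], bounds the $L_p$ norm of $\|\sum\zeta_\alpha\zeta'_\beta B_{\alpha\beta}\|_\infty$ by $C\log m$ times the largest spectral norm of four *flattenings*. These are the matrices obtained by attaching each of $\alpha,\beta$ to either the row index or the column index.

*Singular value shrinkage.* Let $S^0$ apply $x\mapsto(x-1)_+$ to the singular values of a matrix. It is the proximal map of $\|\cdot\|_1$. Fix a smooth odd function $s$ with $s=0$ on $[0,1]$, $0\le s'\le1$, and $|s(x)-(x-1)_+|\le m^{-12}$ for $x\ge0$. Let $S$ apply $s$ to singular values.

Given $M$, let $\hat U\hat\Theta\hat V^T$ be the part of its singular value decomposition with singular values at least $1$. Put $\Pi Y:=\hat U\hat U^TY$ and $\Pi'Y:=Y\hat V\hat V^T$. Apply the divided difference formula [5, Chapter V] to the symmetric dilation of $M$. It shows that $S$ is $C^1$ and that $J:=DS(M)$ is self-adjoint, with $0\preceq J\preceq I$. It also shows that $JY=0$ if $\Pi Y=\Pi'Y=0$. Hence
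$$J=\big(\Pi+\Pi'(I-\Pi)\big)J.\tag{II.3}$$
Integrating $J$ along a segment gives
$$\|S(M)-S(M')\|_2^2\le\langle S(M)-S(M'),M-M'\rangle.\tag{II.4}$$
The proximal map $S^0$ satisfies the same inequality.

*Tangent maps.* For $K=\binom PQ$ and $Z=\binom{Z_1}{Z_2}$ in $\mathbb R^{2m\times r}$, define
$$T_KZ:=PZ_2^T+Z_1Q^T,\qquad\text{so that}\qquad T_K^\star Y=\binom{YQ}{Y^TP},\qquad\|T_K\|^2\le\|P\|_\infty^2+\|Q\|_\infty^2.$$
With $\Gamma\in\mathbb R^{2m\times r}$ and $G_3\in\mathbb R^{m\times m}$ normalized, define a seminorm $\nu$ and two numbers by
$$\nu(K):=\Big\|\,\|\mathcal ET_K\Gamma\|_\infty+\|T_K^\star\mathcal ET_\Gamma\|\,\Big\|_{L_p},\qquad\eta:=\|\nu(\Gamma)\|_{L_p},\qquad\omega:=\big\|\,\|\Sigma^{1/2}G_3\|_\infty\big\|_{L_p}.$$

*Symmetries of the design.* A symmetry is a pair $(O_1,O_2)$ of orthogonal matrices such that $A\mapsto O_1AO_2^T$ commutes with $\Sigma$. The pairs $(\pm I,\pm I)$ always qualify. Let $\kappa$ be the least number such that:

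- $\|\Psi_1B\|_\infty\le\kappa\|B\|_\infty$ for every symmetric $B$ commuting with all such $O_2$;
- $\|\Psi_2B\|_\infty\le\kappa\|B\|_\infty$ for every symmetric $B$ commuting with all such $O_1$.

Put $\Lambda:=(I+\Sigma)^{1/2}$, so that $|\langle Y,\mathcal EY'\rangle|\le\|\Lambda Y\|_2\|\Lambda Y'\|_2$. If $\kappa\le1/2$, the choice $B=I$ gives $|\operatorname{tr}\Sigma-m^2|\le m^2/2$, and so
$$\|\Sigma\|\ge1/2,\qquad\|\mathcal E\|\le2m^2,\qquad\|\Lambda\|\le2m.\tag{II.5}$$

*Rotation on a torus.* Let $g=(G_1,G_2,G_3)$ be normalized, with blocks of sizes $m\times r$, $m\times r$ and $m\times m$. Let $g'$ be an independent copy, and put
$$g_\phi:=(G_a\cos\phi_a+G_a'\sin\phi_a)_{a\le3},\qquad\phi\in(\mathbb R/2\pi\mathbb Z)^3.$$
Let $\Omega_*$ be the set where the least singular values of $G_1$ and $G_2$ are at least $1/4$. For a closed set $\Omega\subset\Omega_*$, let $[\Omega]$ be the event that $g_\phi\in\Omega$ for all $\phi$, and put
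$$\pi(\Omega):=1-\mathbb P([\Omega])\ \ge\ \mathbb P(g\notin\Omega).$$
If $r\le m/8$, the singular value bound for the $m\times2r$ matrices $(G_a,G_a')$, $a=1,2$, gives $\pi(\Omega_*)\le4e^{-m/32}$.

All maps that we differentiate are $C^1$ on a neighbourhood of $\Omega_*$. A map is called *odd* if changing the signs of some fixed set of blocks of $g$ changes its sign.

**Lemma 1.** *Let $t\ge4$, and let $F$ take values in a finite dimensional space with a seminorm $|\cdot|$. Suppose that $\|\,|DF(x)g'|\,\|_{L_t}\le b$ for every $x\in\Omega$. Then*
$$\Big\|\mathbf 1_{[\Omega]}\sup_{\phi,\phi'}|F(g_\phi)-F(g_{\phi'})|\Big\|_{L_t}\le Cb.$$
*If $F$ is odd, the same bound holds for $\sup_\phi|F(g_\phi)|$, and for $u>0$,*
$$\pi\big(\Omega\cap\{|F|\le Cub\}\big)\le\pi(\Omega)+u^{-t}.$$

*Proof.* Apply Morrey's inequality with exponent $4$ on the three-dimensional torus to each linear functional dominated by $|\cdot|$. On $[\Omega]$, the oscillation is then at most
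$$C\sum_{a\le3}\Big(\int\mathbf 1_{\{g_\phi\in\Omega\}}|DF(g_\phi)\partial_ag_\phi|^t\,d\phi\Big)^{1/t},$$
where $d\phi$ has total mass one. For fixed $\phi$, the vector $\partial_ag_\phi$ is independent of $g_\phi$ and is distributed as $g'$ with two blocks set to zero. By Jensen's inequality, each integrand has expectation at most $b^t$. This proves the first claim.

A shift of $\phi_a$ by half a period changes the sign of the $a$-th block. So an odd map takes opposite values on the torus, which gives the second claim. The third follows from Markov's inequality. ∎

## III. Rates under general settings

**Assumption 1.** $r\le c_0m$, $\kappa\le c_0$ and $\eta\le c_0$, where $c_0$ is a sufficiently small absolute constant.

This assumption is in force throughout the section. The constants $C,C_1,C_2$ below do not depend on $c_0$.

Take $\lambda\ge2c_0^{-1}(1+\omega)\sigma_\xi\sqrt{mn}$, and rescale $A_0$, $\xi$ and $\lambda$ so that $\lambda=2n$. The LASSO depends on the noise only through $W:=n^{-1}\sum_j\xi_jX_j$. We may therefore realize the model as
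$$U=G_1(G_1^TG_1)^{-1/2},\qquad V=G_2(G_2^TG_2)^{-1/2},\qquad W=\sigma_\xi\sqrt{m/n}\;\Sigma^{1/2}G_3.$$
Then, for every linear map $\mathcal L$ with values in $\mathbb R^{m\times m}$,
$$\big\|\,\|W\|_\infty\big\|_{L_p}\le c_0,\qquad\|\mathcal L^\star DW\|\le\|\Lambda\mathcal L\|.\tag{III.1}$$

Put $K_0:=\binom UV$. On $\Omega_*$ we have $\|DK_0\|\le4$. Indeed, in the singular bases of $G_1$, the entries of $\dot U$ are $(\dot G_{ab}-\dot G_{ba})/(\sigma_a+\sigma_b)$ for $a\le r$ and $\dot G_{ab}/\sigma_b$ for $a>r$.

A symmetry $(O_1,O_2)$ and an $r\times r$ diagonal sign matrix $O_3$ act by
$$g\mapsto(O_1G_1O_3,\ O_2G_2O_3,\ O_1G_3O_2^T).$$
This preserves the law of $g$, and sends $A_0$ to $O_1A_0O_2^T$ and $W$ to $O_1WO_2^T$. A set is *invariant* if these actions preserve it. A map $K$ with values in $\mathbb R^{2m\times r}$ is *equivariant* if they send $K$ to $\operatorname{diag}(O_1,O_2)KO_3$.

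The next lemma says that an equivariant map with bounded derivative interacts with the design as a Gaussian matrix would. It is proved in Appendix A.

**Lemma 2.** *Let $\Omega\subset\Omega_*$ be closed and invariant, with $\pi(\Omega)\le m^{-9}$. Let $K$ be equivariant, with $\|DK\|\le\ell$ and $\|T_K\|\le\ell$ on $\Omega$. Then*
$$\Omega':=\Omega\cap\big\{\nu(K)\le C_1c_0\ell,\ \ \|T_K^\star\mathcal ET_K\|\le C_1c_0\ell^2\big\}$$
*is closed and invariant, and $\pi(\Omega')\le\pi(\Omega)+m^{-10}$.*

For $H\in\mathbb R^{m\times m}$, define $K_j=K_j(H)=\binom{P_j}{Q_j}$ by
$$P_0=U,\qquad Q_0=V,\qquad P_{j+1}=HQ_j,\qquad Q_{j+1}=H^TP_j.$$
Then $\|T_{K_j}\|\le\sqrt2\|H\|_\infty^j$. These matrices will stand in for the singular vectors of $A_0+H$, which need not depend smoothly on $H$.

**Definition 1.** Put $\epsilon:=1/200$. We call $H$ *$a$-tame* if
$$\|T_{K_0}^\star\mathcal ET_{K_0}\|\le a,\qquad\|H\|_\infty\le a,\qquad\|\Lambda T_{K_j}\|\le a2^{-j}\quad(j\ge1),$$
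and *tame* if it is $\epsilon$-tame. A linear map $\mathcal L$ has *$H$-size at most $b$* if $\mathcal L=\sum_{j\ge0}T_{K_j}\mathcal Z_j$ for some linear maps with $\|\mathcal Z_j\|\le b$.

**Lemma 3.** *Let $H$ and $H'$ be tame.*

*(i) If $\mathcal L$ has $H$-size at most $b$ and $\mathcal L'$ has $H'$-size at most $b'$, then $\|\Lambda\mathcal L\|\le3b$ and $\|\mathcal L^\star\mathcal E\mathcal L'\|\le6\epsilon bb'$.*

*(ii) For $M=A_0+H$, we have $\hat U=\sum_jP_j\alpha_j$ and $\hat V=\sum_jQ_j\beta_j$ with $\|\alpha_j\|_\infty,\|\beta_j\|_\infty\le2$. The maps $\Pi,\Pi'$ have $H$-size at most $2$. For every linear $\mathcal L$, the map $J\mathcal L$ has $H$-size at most $4\|J\mathcal L\|$.*

*Proof.* (i) Since $\Lambda^2=2I+\mathcal E$, we have $\|\Lambda T_{K_0}\|\le\sqrt5$. Also $\sum_{j\ge1}\|\Lambda T_{K_j}\|\le\epsilon$. Separating the term $j=0$ from the rest gives the bounds $(\sqrt5+\epsilon)b$ and $(\epsilon+2\sqrt5\epsilon+\epsilon^2)bb'$.

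(ii) The equations $M\hat V=\hat U\hat\Theta$ and $M^T\hat U=\hat V\hat\Theta$ give
$$\hat U=U\alpha+H\hat V\hat\Theta^{-1},\qquad\hat V=V\beta+H^T\hat U\hat\Theta^{-1}$$
for some matrices $\alpha,\beta$. These identities force $\|\alpha\|_\infty,\|\beta\|_\infty\le1+\epsilon$. Substituting each into the other repeatedly gives the two series, with coefficients $\alpha\hat\Theta^{-j}$ or $\beta\hat\Theta^{-j}$. Thus $\Pi Y=\sum_jP_j(Y^T\hat U\alpha_j^T)^T$, and similarly for $\Pi'$. The last claim follows from (II.3). ∎

The next bound does not involve $\Theta$. This is why the theorems allow arbitrary singular values.

**Lemma 4.** *Let $H$ be a $C^1$ function of $g$, and let $\Delta:=S(A_0+H)-A_0$. At a point of $\Omega_*$ where $H$ is tame, $D\Delta$ has $H$-size at most $29+4\|J\,DH\|$.*

*Proof.* Dots denote derivatives in a direction $\dot g$. Put
$$Z_1:=\dot U-\tfrac12UU^T\dot U,\qquad R_1:=Z_1U^T-UZ_1^T,$$
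and define $Z_2,R_2$ from $V$ in the same way. Then $Z$ is linear in $\dot g$, with $\|Z\|_2\le4\|\dot g\|_2$. The matrices $R_1,R_2$ are skew, $\dot U=R_1U$ and $\dot V=R_2V$. So $\dot A_0=R_1A_0-A_0R_2$.

Since $S$ commutes with left and right rotations, $J(R_1M-MR_2)=R_1S(M)-S(M)R_2$ for $M=A_0+H$. Hence
$$\dot\Delta=(R_1\Delta-\Delta R_2)-J(R_1H-HR_2)+J\dot H.$$
By Lemma 3, the last two terms have sizes at most $64\epsilon\le1$ and $4\|J\,DH\|$. The first term equals
$$\big[(\Delta V)Z_2^T+Z_1(\Delta^TU)^T\big]-\big[U(\Delta^TZ_1)^T+(\Delta Z_2)V^T\big].$$
As $\|\Delta\|_\infty\le\|H\|_\infty+\|M-S(M)\|_\infty\le3$, the second bracket has size at most $12$.

For the first bracket, write $S(M)=M\hat VB\hat V^T$ with $B=s(\hat\Theta)\hat\Theta^{-1}$, so that $\|B\|_\infty\le1$. Then
$$\Delta V=UE_0+H\hat VB\hat V^TV$$
for some $E_0$, and necessarily $\|E_0\|_\infty\le4$. Since $H\hat V=\sum_jP_{j+1}\beta_j$, we get $\Delta V=\sum_jP_jE_j$ with $\|E_j\|_\infty\le4$. The same argument expands $\Delta^TU$ in the $Q_j$. So the first bracket has size at most $16$. ∎

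The proximal gradient iteration for (I.2), with smoothed shrinkage, can be written as
$$\Delta_i:=S(A_0+H_i)-A_0,\qquad H_{i+1}:=W-\mathcal E\Delta_i.\tag{III.2}$$

**Lemma 5.** *Run (III.2) from any $H_0$, with either $S$ or $S^0$. If $H_0,\ldots,H_i$ are tame, then*
$$\|H_{i+1}-H_i\|_2\le4m^22^{-i}\|H_1-H_0\|_2.$$

*Proof.* Let $d_l:=\Delta_l-\Delta_{l-1}$, and let $\Pi_l,\Pi_l'$ be the projections belonging to $A_0+H_l$. The matrix $S(A_0+H_l)$ is fixed by both of them, so
$$d_l=\Pi_ld_l+\Pi'_{l-1}(I-\Pi_l)d_l.$$
For $1\le l<i$, inequality (II.4) and Lemma 3 give
$$\|d_{l+1}\|_2^2\le-\langle d_{l+1},\mathcal Ed_l\rangle\le96\epsilon\|d_{l+1}\|_2\|d_l\|_2.$$
Thus $\|d_{l+1}\|_2\le\|d_l\|_2/2$. Finally, $\|d_1\|_2\le\|H_1-H_0\|_2$ and $H_{i+1}-H_i=-\mathcal Ed_i$ for $i\ge1$, so (II.5) gives the claim. ∎

We can now prove the general upper bound.

**Theorem III.1.** *Under Assumption 1, the conclusions of Theorems I.1 and I.2 hold for every $\lambda\ge2c_0^{-1}(1+\omega)\sigma_\xi\sqrt{mn}$.*

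*Proof.* Run (III.2) with $S$ from $H_0=0$. Each $H_i$ and $\Delta_i$ is a $C^1$ function of $g$ that transforms like $A_0$. Each $K_j(H_i)$ is therefore equivariant, and all these maps are odd. Put $i_*:=\lceil12\log_2m\rceil$ and $L:=3000$.

*Step 1: the iterates are tame.* For $0\le i\le i_*$ we construct decreasing closed invariant sets $\Omega_i\subset\Omega_*$ on which:

(a) $H_i$ is $\epsilon/2$-tame;

(b) $\|DK_j(H_i)\|\le L2^{-j}$ and $\nu(K_j(H_i))\le C_1c_0L2^{-j}$ for all $j\ge0$;

(c) $D\Delta_i$ has $H_i$-size at most $150$.

The construction shrinks the set at most $(i_*+1)^2$ times, and each time $\pi$ increases by at most $m^{-10}$. So $\pi\le m^{-9}$ throughout, as Lemma 2 requires.

For $i=0$ we have $K_j=0$ for $j\ge1$. Apply Lemma 2 to $K_0$, and then Lemma 4.

Suppose that $\Omega_i$ has been constructed, and write $H:=H_{i+1}$. For $x\in\Omega_i$, properties (b) and (c), together with (II.1) and (III.1), give
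$$\big\|\,\|DH(x)g'\|_\infty\big\|_{L_p}\le c_0+150\sum_j\nu(K_j(H_i))\le(1+300C_1L)c_0.$$
By Lemma 1 with $t=p$ and $u=e^{11}$, we may shrink the set so that $\|H\|_\infty\le h:=C_2c_0$. The constant $C_2$ does not depend on $i$, and we take $c_0$ so small that $h\le\epsilon/2$.

Now let $K_j:=K_j(H)$. By (III.1), (c) and Lemma 3, $\|\mathcal L^\star DH\|\le451\|\Lambda\mathcal L\|$ for every $\mathcal L$. Differentiating $K_{j+1}=T_{K_j}^\star H$ gives
$$\|DK_{j+1}\|\le h\|DK_j\|+451\|\Lambda T_{K_j}\|.\tag{III.3}$$
Consequently, the bounds $\|DK_j\|\le L2^{-j}$ and $\|\Lambda T_{K_j}\|\le3\cdot2^{-j}$ imply $\|DK_{j+1}\|\le L2^{-j-1}$. Both bounds hold for $j=0$.

For $j=1,\ldots,i_*$ in turn, apply Lemma 2 to $K_j$ with $\ell=L2^{-j}$. It gives the bound on $\nu(K_j)$ in (b). For small $c_0$ it also gives
$$\|\Lambda T_{K_j}\|^2\le2\|T_{K_j}\|^2+\|T_{K_j}^\star\mathcal ET_{K_j}\|\le4h^{2j}+C_1c_0L^24^{-j}\le(\epsilon/2)^24^{-j}.$$
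By (III.3), we can then pass to $j+1$.

For $j>i_*$ no shrinking is needed. We have $h^j\le2^{-j}m^{-12}$, while (II.5) gives $\|\Lambda T_{K_j}\|\le3mh^j$ and $\nu(K_j)\le Cm^3h^j$. With (III.3), this proves (a) and (b).

Finally, Lemma 3 and (III.1) give $\|J\,DH\|\le12+24\epsilon\cdot150=30$. By Lemma 4, $D\Delta_{i+1}$ has $H$-size at most $149$, which proves (c).

*Step 2: passage to the LASSO.* Fix $g\in\Omega:=\Omega_{i_*}$. Since $\|H_1\|_2\le\sqrt m$, Lemma 5 gives $\|H_{i_*+1}-H_{i_*}\|_2\le4m^{-9.5}$.

Restart the iteration from $H_{i_*}$, now with $S^0$. Replacing $S$ by $S^0$ changes the first step by at most $2m^{-9.5}$, so this step has length at most $m^{-9}$. By Lemma 5, as long as the iterates are tame, the next one lies within Frobenius distance $8m^{-7}$ of $H_{i_*}$. Every $H$ in this ball is tame, by (a) and the bound
$$\|\Lambda(T_{K_j(H)}-T_{K_j(H_{i_*})})\|\le2m\cdot\sqrt2\,j\epsilon^{j-1}\cdot8m^{-7}\le(\epsilon/2)2^{-j}.$$
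So the iterates converge to a tame fixed point $H$. The matrix $\Delta:=S^0(A_0+H)-A_0$ satisfies
$$\|\Delta-\Delta_{i_*}\|_2\le m^{-6}.\tag{III.4}$$

Put $M:=A_0+H$ and $\hat A:=S^0(M)$. The equation $H=W-\mathcal E\Delta$ says that
$$W-\Sigma\Delta=M-S^0(M)\in\partial\|\hat A\|_1.$$
Hence $\hat A$ solves (I.2).

Any other solution $A'$ has the same fitted values. So $d:=A'-\hat A$ satisfies $\Sigma d=0$, and $M-S^0(M)\in\partial\|A'\|_1$. The latter fact puts the column space of $A'$ inside that of $\hat U$, whence $d=\Pi d$. Lemma 3 now gives $\|d\|_2^2=-\langle d,\mathcal Ed\rangle\le24\epsilon\|d\|_2^2$, so $d=0$.

By Weyl's inequality, $\operatorname{rank}(\hat A)\le r$. Also $\|\Delta\|_\infty\le1+\epsilon$ and $\operatorname{rank}(\Delta)\le2r$. Since $\lambda/n=2$, the Schatten and Ky-Fan bounds follow.

*Step 3: arbitrary seminorms.* Put $w:=w_t(\mathsf N)$ and $\nu'(K):=\|\mathsf N(T_K\Gamma)\|_{L_t}$. Then $\nu'$ is a seminorm and $\|\nu'(\Gamma)\|_{L_t}\le2w$. For $K_j=K_j(H_{i_*})$, property (b), (II.1) and Lemma 1 give
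$$\Big\|\mathbf 1_{[\Omega]}\sup_\phi\nu'(K_j(g_\phi))\Big\|_{L_t}\le C2^{-j}w.$$
Sum over $j$ and use Markov's inequality. Increasing $\pi$ by at most $e^{-2t}$, we may shrink $\Omega$ so that $\sum_j\nu'(K_j)\le Cw$ on it.

On the new set, (c) and (II.1) give $\|\mathsf N(D\Delta_{i_*}(x)g')\|_{L_t}\le Cw$. Another application of Lemma 1 yields $\mathsf N(\Delta_{i_*})\le Cw$, at a further cost of $e^{-2t}$.

It remains to bound $\mathsf N(\Delta-\Delta_{i_*})$. If the functional $\langle B,\cdot\rangle$ is dominated by $\mathsf N$, then
$$r\|B\|_2^2/m^2=\mathbb E\langle B,G_1G_2^T\rangle^2\le w^2.$$
Hence $\mathsf N(Y)\le mw\|Y\|_2$ for all $Y$, and (III.4) completes the proof. ∎

## IV. Rates under specific measurements

We first bound $\eta$ by spectral quantities.

**Lemma 6.** *If $\kappa\le1/2$, then*
$$\eta\le C\log m\Big(\|\Psi_1\|+\|\Psi_3\|+\sqrt{r\|\Sigma\|/m}+r\|\Sigma\|/m\Big).$$

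*Proof.* Consider the tensor $E_{ijkl}:=\langle e_ie_j^T,\mathcal E(e_ke_l^T)\rangle$. Its three splittings into two row indices and two column indices are the matrices of $\mathcal E$, $m\Psi_1$ and $m\Psi_3$.

Each splitting into one index and three indices has norm at most $2\sqrt{m\|\Sigma\|}$. Indeed, $\mathcal E^2\preceq\|\Sigma\|\Sigma+I$, so for a unit vector $x$,
$$\sum_j\|\mathcal E(xe_j^T)\|_2^2\le m\|\Sigma\|\big(1+x^T(\Psi_1I)x\big)+m\le4m\|\Sigma\|.$$
The same bound holds with $e_jx^T$ and $\Psi_2$.

Let $\Gamma'$ be an independent copy of $\Gamma$. The matrix $\mathcal ET_\Gamma\Gamma'$ is a sum of two matrices with entries of the form
$$m^{-1}\sum_{a,k,l}\zeta_{ka}\zeta'_{la}E_{ijkl}.$$
The two flattenings that put both Gaussian indices on the same side have norm at most $2\sqrt{r\|\Sigma\|/m}$. The other two have norms $\|\Psi_1\|$ and $\|\Psi_3\|$.

The operator $T_\Gamma^\star\mathcal ET_{\Gamma'}$ has four blocks. Each has rows $(j,a)$, columns $(l,b)$ and entries
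$$m^{-1}\sum_{i,k}\zeta_{ia}\zeta'_{kb}E_{ijkl},$$
up to interchanging the first two or the last two indices of $E$. Attaching $\zeta$ to the rows and $\zeta'$ to the columns gives norm $r\|\mathcal E\|/m\le2r\|\Sigma\|/m$. The reverse choice gives $\|\Psi_1\|$ or $\|\Psi_3\|$. Attaching both to one side gives at most $2\sqrt{r\|\Sigma\|/m}$. The iterated Khintchine inequality completes the proof. ∎

Theorems I.1 and I.2 follow from Theorem III.1 and the next result.

**Theorem IV.1.** *Under (I.4), and in each of Examples 1–3, Assumption 1 holds and $\omega\le C$.*

*Proof.* By polarization,
$$|\langle A,\mathcal EB\rangle|\le\delta_{2k}\|A\|_2\|B\|_2\qquad\text{if }\operatorname{rank}(A),\operatorname{rank}(B)\le k.\tag{IV.1}$$
In the first three cases below, $r\le c_0m$ follows from the bound on $\|\Sigma\|$ and (II.5).

*Condition (I.4).* By (IV.1) with $k=1$, each of $\mathcal E,m\Psi_1,m\Psi_2,m\Psi_3$ has norm at most $\delta_2$ as a map from $\|\cdot\|_1$ to $\|\cdot\|_\infty$. Hence $\kappa$, $\|\Psi_1\|$ and $\|\Psi_3\|$ are at most $\delta_2$. Lemma 6 gives $\eta\le C\sqrt c$, and (II.2) gives $\omega\le C$.

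*Example 1.* Here $\kappa\le\sqrt m\|\Psi_1\|\le c$, and Lemma 6 applies. A centered Gaussian $m\times m$ matrix $Z$ satisfies [2]
$$\mathbb E\|Z\|_\infty\le C\big(\|\mathbb EZZ^T\|_\infty^{1/2}+\|\mathbb EZ^TZ\|_\infty^{1/2}+\|\operatorname{Cov}Z\|^{1/2}\log^{3/2}m\big).$$
For $Z=\Sigma^{1/2}G_3$, the three operators on the right are $I+\Psi_1I$, $I+\Psi_2I$ and $\Sigma/m$. With Gaussian concentration, this gives $\omega\le C$.

*Example 2.* Let $\mathsf A$ be the adjacency matrix. We have $\|\Sigma\|=m/d$ and $\|\Psi_3\|\le1/d$. The map $\Psi_1$ annihilates off-diagonal entries and acts on the diagonal as $\mathsf A/d-\mathbf 1\mathbf 1^T/m$. So $\|\Psi_1\|\le c/\log m$.

Pairs of diagonal sign matrices are symmetries, and so is $(O,O)$ for every graph automorphism $O$. By transitivity, only multiples of $I$ enter the definition of $\kappa$. Thus $\kappa=0$, and Lemma 6 applies. Finally, $\Sigma^{1/2}G_3$ has independent $\mathcal N(0,1/d)$ entries on the edges. Its expected norm is at most $C(1+\sqrt{\log m/d})$ by [4], and concentration gives $\omega\le C$.

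*Example 3.* As in the first case, $\kappa\le\delta_2$ and $\omega\le C$. By (IV.1),
$$\|T_K^\star\mathcal ET_\Gamma\|\le\delta_{4r}\|T_K\|\|T_\Gamma\|,\qquad\operatorname{Var}\big(x^T(\mathcal ET_K\Gamma)y\big)\le\delta_{4r}^2\|T_K\|^2/m$$
for unit $x,y$. With (II.2), these give $\nu(K)\le C\delta_{4r}\|T_K\|$, and so $\eta\le C\delta_{4r}$. ∎

Two remarks compare (I.4) with the condition $\delta_2\lesssim1/r$.

First, that condition needs a sample size quadratic in $r$ for every design. The Hilbert–Schmidt norm of $\Sigma$ is at least $\operatorname{tr}\Sigma/\sqrt n\ge(1-\delta_2)m^2/\sqrt n$. It is at most $m+m^{3/2}\delta_2$, because $\|\mathcal E(e_ie_j^T)\|_\infty\le\delta_2$. Thus $n\gtrsim m^2\wedge m\delta_2^{-2}$ whenever $\delta_2\le1/2$.

Second, some targets must be excluded under (I.4). Put $k=\lceil2c^{-1}\log m\rceil$, and let $\Sigma$ be the orthogonal projection onto the complement of $\operatorname{diag}(I_k,0)$. Then $\delta_2=2/k$, and (I.4) holds for all $r\le cm/\log^2m$. Yet this design cannot distinguish the rank-$k$ matrix $\operatorname{diag}(I_k,0)$ from zero.

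## V. Minimax Lower Bound

We prove Theorem I.3 under Assumption 1, which also covers the three examples.

Put $\rho:=\sigma_\xi\sqrt{m/n}$ and take the prior $A_0=\rho\,G_1G_2^T$. It is invariant under left and right orthogonal transformations, so it is a mixture over $\Theta$ of the laws (I.3). It suffices to bound the error probability under this prior, even for estimators that know $G_2$.

Let $\mathcal RZ:=ZG_2^T$. Given $G_2$ and the observations, $G_1$ is Gaussian with precision operator
$$mI+\frac{n\rho^2}{\sigma_\xi^2}\mathcal R^\star\Sigma\mathcal R=m(I+\mathcal R^\star\Sigma\mathcal R).$$
We have $\|\Sigma^{1/2}\mathcal R\|\le\|G_2\|_\infty\|\Lambda T_{K_0}\|$. By Lemma 2 applied to $K_0$, this is at most $2\sqrt5$ with probability at least $1-2m^{-9}$.

Whenever $\|\Sigma^{1/2}\mathcal R\|\le2\sqrt5$, the posterior covariance is at least $I/(25m)$. A posterior draw of $G_1$ is then $G_1'/5$ plus an independent term, with $G_1'$ normalized. By Anderson's inequality [1], translation cannot increase the centered Gaussian measure of a symmetric convex set. Hence, for every estimator $\hat A$,
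$$\mathbb P\Big(\mathsf N(\hat A-A_0)\ge\frac{\rho w_1}{10}\Big)\ge\mathbb P\Big(\mathsf N(G_1'G_2^T)\ge\frac{w_1}2\Big)-2m^{-9}\ge\frac{w_1^2}{4w_2^2}-2m^{-9}.$$
The last step is the Paley–Zygmund inequality, the case $\mathsf N=0$ being trivial. Since $w_2\le Cw_1$ and $m$ is large, the right side is at least $c'$. ∎

## Appendix A. Proof of Lemma 2

Both $\nu(K)$ and $\|T_K^\star\mathcal ET_K\|$ are continuous and invariant, so $\Omega'$ is closed and invariant.

*The bound on $\nu$.* Taking $O_3=-I$ shows that $K$ is odd. By (II.1), $\|\nu(DK(x)g')\|_{L_p}\le\ell\eta$ on $\Omega$. Lemma 1 then shows that the invariant set $\Omega^1:=\Omega\cap\{\nu(K)\le Cc_0\ell\}$ satisfies
$$\pi(\Omega^1)\le\pi(\Omega)+m^{-11}.$$

*Oscillation of the quadratic term.* Put $F:=T_K^\star\mathcal ET_K$. On $\Omega^1$, the product rule and (II.1) give
$$\big\|\,\|DF(x)g'\|\,\big\|_{L_p}\le2\ell\nu(K)\le Cc_0\ell^2.$$
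Let $\mathcal G$ be the event that $[\Omega^1]$ holds and that $F$ oscillates by at most $b:=Cc_0\ell^2$ on the torus. For $C$ large enough, Lemma 1 gives
$$\mathbb P(\mathcal G^c)\le\pi(\Omega)+2m^{-11}\le2m^{-9}.$$
Since $F$ is not odd, we must still locate the value around which it oscillates.

*The mean.* Let $p_a,q_a$ be the columns of the two blocks of $K(g)$, and write $\mathbb E_1$ for expectation with the weight $\mathbf 1_{[\Omega^1]}$. This weight is unchanged when the same action is applied to $g$ and $g'$. Therefore:

- the symmetry $(-I,I)$ gives $\mathbb E_1p_aq_{a'}^T=0$ for all $a,a'$;
- the sign matrices $O_3$ give $\mathbb E_1p_ap_{a'}^T=\mathbb E_1q_aq_{a'}^T=0$ for $a\ne a'$;
- $B_a:=\mathbb E_1p_ap_a^T$ commutes with every $O_1$, and $B_a':=\mathbb E_1q_aq_a^T$ commutes with every $O_2$.

It follows that $\mathbb E_1F$ is block diagonal, with blocks $m\Psi_1B_a'$ and $m\Psi_2B_a$.

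Apply Lemma 1 with $t=4$ to the odd scalar functions $y^Tp_a$ and $y^Tq_a$, where $y$ is a unit vector. This gives $\|B_a\|_\infty,\|B_a'\|_\infty\le C\ell^2/m$. Hence $\|\mathbb E_1F\|\le C\kappa\ell^2$.

Let $\tilde F$ equal $F$ on $\Omega^1$ and zero elsewhere. By (II.5), $\|\tilde F\|\le2m^2\ell^2$. Since $1/m\le c_0$, we obtain
$$\|\mathbb E\tilde F\|\le C\kappa\ell^2+4m^{-7}\ell^2\le Cc_0\ell^2.$$

*Conclusion.* The independent points $g$ and $g'$ both lie on the torus. By Jensen's inequality,
$$\mathbb E\big(\|\tilde F(g)-\mathbb E\tilde F\|-b\big)_+\le\mathbb E\big(\|\tilde F(g)-\tilde F(g')\|-b\big)_+\le4m^2\ell^2\,\mathbb P(\mathcal G^c)\le8m^{-7}\ell^2.$$
So $\|\tilde F(g)-\mathbb E\tilde F\|>b+\ell^2/m$ has probability at most $8m^{-6}$. By independence, this happens at both $g$ and $g'$ with probability at most $64m^{-12}$.

Outside that event and on $\mathcal G$, we have $\|F\|\le Cc_0\ell^2$ at one point of the torus, and hence, with a larger $C$, on the whole torus. Thus
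$$\pi(\Omega')\le\pi(\Omega)+2m^{-11}+64m^{-12}\le\pi(\Omega)+m^{-10}.\qquad∎$$
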